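# Optimal Deterministic Protocols for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge regression when the rows of an $n\times d$ matrix $A$ and of an $n\times d'$ label matrix $B$ are split among $s\ge2$ servers, and a coordinator must output an $X$ with

$$\|AX-B\|_F^2+\lambda\|X\|_F^2\le(1+\epsilon)\mathrm{OPT}.$$

Suppose every row of $[A,B]$ has at most $t$ non-zero entries and the statistical dimension is at most $k$, where $t,d'\le k$. Kacham and Woodruff gave a deterministic protocol in which every server sends a coreset. We determine the deterministic communication complexity of the problem, over all protocols with any number of rounds. Up to logarithmic factors it is

$$s\cdot\big(tk+\min\{tk/\epsilon,\ dd'\}\big).$$

For constant $\epsilon$ it is $\Theta(stk)$ words with no logarithmic gap, so one round of coresets is optimal.

The main result is the $\Omega(stk)$ lower bound. It holds for a single response, a factor $2$ approximation and a polynomially bounded condition number. For dense rows it gives $\Omega(sd^2)$ words, whereas randomized protocols need only $\tilde O(sd+d^2)$. Solutions to such instances can be verified with $O(sd)$ words, so fooling sets cannot prove the bound. We instead build an adversary that keeps changing the inputs while the protocol runs.

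## 1 Introduction

There are two standard ways to solve a regression problem whose rows are stored on several machines. In the first, each server sends a summary of its data, such as its covariance matrix or a small weighted subset of its rows, called a *coreset*. In the second, the coordinator runs an iterative method and exchanges a few vectors with every server in each round.

For ridge regression, the size of a coreset is governed by the statistical dimension $\mathtt{sd}_\lambda(A)$. Kacham and Woodruff (2020) construct mergeable coresets of $O(\mathtt{sd}_\lambda/\epsilon)$ rows deterministically. Sparse rows are cheap to send, so this improves on sending covariance matrices. Their lower bound concerns only the number of rows in a coreset, which leaves open how much communication the regression problem itself requires.

One might hope to beat coresets by a large factor. Take one response, rows with $t$ non-zero entries, and $\mathtt{sd}_\lambda=\Theta(d)$. A coreset costs $td$ words per server. The solution has only $d$ coordinates, and one gradient from each server verifies it. A protocol could also read a few servers completely, build a preconditioner, test it on the others, and repair it whenever it fails.

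We show that no deterministic protocol saves more than a constant factor here. Interaction helps only with the dependence on $\epsilon$, and we determine when it does.

### 1.1 Previous Work

The protocol of Kacham and Woodruff (2020) builds on Batson et al. (2012) and Cohen et al. (2016). It uses $O(st(\min(s\cdot\mathtt{sd}_\lambda,\mathtt{rank}(A))+d')/\epsilon)$ words. For single response least squares and constant $\epsilon$, Ghadiri et al. (2024) give a randomized protocol with $\tilde O(sd+d^2)$ words.

The closest lower bound is due to Vempala et al. (2020), who show that deterministic protocols need $\tilde\Omega(sd^2)$ words for dense linear systems. Their argument encodes the input in an exact solution, whose coordinates are about $d$ words long. It has no analogue when the condition number is polynomially bounded, as it is when $\lambda$ is at least inverse polynomial. In that case a rounded optimum and the $s$ local gradients certify the answer with $O(sd)$ words, and no fooling set can prove more.

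For distributed convex minimization to additive error $\eta$, Tsitsiklis and Luo (1987) proved that two parties need $\Omega(d\log(1/\eta))$ bits, and gave a protocol whose cost is nearly quadratic in $d$. Korhonen and Alistarh (2021) proved a bound for $s$ parties that is nearly linear in $sd$. Dagan et al. (2019) proved a quadratic bound for one-pass algorithms. The bounds of Arjevani and Shamir (2015) and Woodworth and Srebro (2016) allow interaction but restrict the operations an algorithm may use. For unrestricted protocols and polynomial condition number, we know of no earlier bound that exceeds $sd$ words by more than logarithmic factors for every $s$.

### 1.2 Our Contributions

Let $D$ be the least number of bits with which a deterministic protocol finds a $(1+\epsilon)$-approximate solution on all instances of the following kind:

- there are at most $2^L$ rows, and all entries are integers of magnitude at most $2^L$;
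- $\lambda$ is a publicly known integer in $[1,2^L]$;
- every row of $[A,B]$ has at most $t$ non-zero entries, and $\mathtt{sd}_\lambda(A)\le k$.

A *word* is $L$ bits. For a sufficiently large absolute constant $C$, we assume throughout that

$$s\ge2,\quad 2\le t\le k\le d,\quad d'\le k,\quad 0<\epsilon\le1,\quad k\ge C,\quad L\ge C\log(sd/\epsilon).$$

The upper bound is the easy direction. It comes from a sharper count of the rows sent in the Kacham–Woodruff protocol, followed by iterative refinement.

**Theorem 1.1.** $D=O\big(sL\,(tk+\min\{tk/\epsilon,\ dd'\log(2/\epsilon)\})\big)$.

Our main theorem matches the first term, including the word size.

**Theorem 1.2.** *$D=\Omega(stkL)$, even for $d'=1$, $\lambda=1$ and $\epsilon=1$.*

The second term is also necessary.

**Theorem 1.3.** $D=\Omega\big(s\min\{tk/\epsilon,\ dd'\}\big)$.

These bounds determine $D$ up to a constant factor for constant $\epsilon$, and up to a factor $O(L\log(2/\epsilon))$ in general. Taking $t=k=d$ and comparing with Ghadiri et al. (2024) shows that determinism costs a factor $\tilde\Omega(\min(s,d))$ on polynomially conditioned problems. We do not settle the case $t\gg k$.

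The same instances give a tight bound for quadratics in the setting of Tsitsiklis and Luo, with any number of parties.

**Corollary 1.4.** *Suppose server $i$ holds $x^TH_ix+g_i^Tx$, where $0\preceq H_i\preceq I_d$ and $\|g_i\|_2\le1$. There is an absolute constant $C'$ such that for $d\ge C'$ and $\eta\le(sd)^{-C'}$, deterministically minimizing the sum over the unit ball to additive error $\eta$ takes $\Theta(sd^2\log(1/\eta))$ bits.*

In the instances for Theorem 1.2, server $i$ holds a tall matrix $V^i$. The protocol must find a short vector $z$, with $z_1\ge1/2$, on which all the $V^i$ nearly agree. The adversary maintains such a vector $c$ and extends it by one coordinate at a time, before the servers can finish comparing their values $V^ic$.

The adversary must also invalidate the earlier solutions, and doing so directly could lose a constant factor in the condition number at every step. We avoid this using linear functionals that we call *guards*. Any two guards of a server can be forced to agree on all approximate solutions by fixing one linear combination of its rows. Along a chain of guards the errors then add instead of multiplying.

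The construction draws on several earlier ideas. The instance is a linear-algebraic relative of the list equality problem of Mehlhorn and Schmidt (1982). The chain resembles a resisting oracle (Nemirovski and Yudin, 1983), and our potential function plays the role of density restoration in lifting theorems (Göös et al., 2017). We measure information by the incompressibility method (Li and Vitányi, 2008).

### 1.3 Notation

Logarithms have base $2$, $e_j$ is the $j$-th standard basis vector, and $\lfloor\cdot\rfloor$ acts entrywise. The $j$-th column of $U$ is $U_j$, and $U_{>j}$ consists of the columns after it. The length of a string or list $\pi$ is $|\pi|$. The rows held by server $i$ are $[A_i,B_i]$.

### 1.4 Preliminaries

#### 1.4.1 Communication Model

The coordinator has no input and has a private channel to each server. At each step, depending on all bits exchanged so far, it sends a bit to a server, requests a bit from a server, or stops with an output. A server's reply depends on its input and on the history of its own channel. The cost is the worst-case total number of bits, and computation is free.

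An input of a server is *consistent* with a channel history if it would have produced the replies in that history. Replacing the inputs of any servers by consistent ones leaves the execution so far unchanged.

#### 1.4.2 Statistical Dimension and Coresets

Put $H=A^TA+\lambda I$. The statistical dimension is $\mathtt{sd}_\lambda(A)=\operatorname{tr}(A^TAH^{-1})$, and it is at most $\min\{\mathtt{rank}(A),\|A\|_F^2/\lambda\}$.

**Theorem 1.5** (Kacham and Woodruff, 2020, proof of Theorem 4.1)**.** *Let $2^{-L}\le\delta\le1/2$. Server $i$ can deterministically compute a matrix $S_i$ that selects and scales $O((\mathtt{sd}_{\lambda/s}(A_i)+d')/\delta^2)$ of its rows. Each row can be sent with its weight in $O(t)$ words. For $S=\operatorname{diag}(S_1,\dots,S_s)$,*

$$(1-\delta)H\preceq A^TS^TSA+\lambda I\preceq(1+\delta)H,$$

*and the minimizer of $\|SAX-SB\|_F^2+\lambda\|X\|_F^2$ is a $(1+4\delta^2)$-approximate solution.*

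#### 1.4.3 Kolmogorov Complexity

Let $K(x\mid y)$ be the length of a shortest program that prints $x$ on input $y$. We use three standard facts (Li and Vitányi, 2008). They remain true, with the same constants, if a fixed string is added to every condition.

- **Counting.** Among any $2^N$ strings, one has $K(x)\ge N$.
- **Advice.** Suppose a fixed algorithm with $b$ bits of advice computes $y'$ from $y$, and computes $x$ from $(x',y)$. Then $K(x\mid y)\le K(x'\mid y')+b+O(\log(b+2))$.
- **Chain rule.** $K(x,x'\mid y)=K(x\mid y)+K(x'\mid x,y)\pm O(\log(|x|+|x'|+2))$.

## 2 Upper Bounds for Ridge Regression

**Theorem 2.1.** $D=O\big(sL\,(tk+\min\{tk/\epsilon,\ dd'\log(2/\epsilon)\})\big)$.

*Proof.* The function $\phi(M)=d-\lambda\operatorname{tr}(M+\lambda I)^{-1}$ is concave on positive semidefinite matrices. Therefore

$$\frac1s\sum_i\mathtt{sd}_{\lambda/s}(A_i)=\frac1s\sum_i\phi(sA_i^TA_i)\le\phi(A^TA)\le k.$$

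So the coresets of Theorem 1.5 have $O(sk/\delta^2)$ rows in total. Taking $\delta=\sqrt\epsilon/2$ gives a protocol with $O(stk/\epsilon)$ words.

For the other bound take $\delta=1/4$. After $O(stk)$ words, the coordinator has a $5/4$-approximate solution and a matrix $P$ with $\frac34H\preceq P\preceq\frac54H$. If $B=0$, this solution is zero and is optimal. Otherwise

$$\mathrm{OPT}\ge\frac{\lambda\|B\|_F^2}{\lambda+\|A\|_2^2}\ge2^{-O(L)}.$$

The excess cost of $X$ over the optimum $X^*$ is $\|H^{1/2}(X-X^*)\|_F^2$. The update

$$X\leftarrow X-P^{-1}\sum_iA_i^T(A_iX-B_i)$$

divides $\|H^{1/2}(X-X^*)\|_F$ by at least $3$. Before each update, round $X$ to $O(L)$ bits per entry, changing this norm by at most $\sqrt{\epsilon\,\mathrm{OPT}}/10$. An update then costs $O(sdd')$ words, and $O(\log(2/\epsilon))$ updates suffice. □

## 3 Lower Bounds for Single Response Ridge Regression

**Theorem 3.1.** *$D=\Omega(stkL)$, even for $d'=1$, $\lambda=1$ and $\epsilon=1$.*

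Let $C_0$ be a large constant and take $C\ge2C_0+2$. Set

$$m=\lfloor k/2\rfloor,\qquad p=\min\{t-1,\lfloor m/C_0\rfloor\},\qquad Q=2^L,\qquad\nu=s-1.$$

Then $p=\Omega(t)$ and $Q\ge(sm)^{C_0}$. We also set

$$\ell=mL,\qquad\xi=m\log(smL)+pL.$$

Here $\ell$ will be the number of bits in one column of a server's matrix, and $\xi$ is the scale of all error terms. The constants hidden in $O(\cdot)$ do not depend on $C_0$, and $\xi/\ell$ is as small as we like when $C_0$ is large. We show that every protocol uses more than $10^{-8}\nu p\ell$ bits.

### 3.1 The Instances

Number the servers $0,\dots,\nu$. Server $i$ has a matrix $V^i$ from $\mathcal M=\{0,\dots,Q-1\}^{m\times p}$. Its rows are those of $[QI_m,-V^i]$, all with label $0$. Server $0$ also has the row $[0,Re_1^T]$ with label $R$, where $R=800mp$. With $\lambda=1$, the objective is

$$f(x,z)=\sum_{i=0}^{\nu}\|Qx-V^iz\|_2^2+R^2(z_1-1)^2+\|x\|_2^2+\|z\|_2^2 .$$

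Every row has at most $t$ non-zero entries, and $\mathtt{sd}_\lambda\le m+p\le k$. Any remaining columns of $A$ and $B$ are zero.

**Lemma 3.2.** *Let $(\hat x,\hat z)$ be a $2$-approximate solution.*

1. *We have $\|\hat z\|_2\le2R$, and $\|(V^i-V^0)\hat z\|_2\le2R$ for all $i$.*
2. *If some $c\in\{0,\dots,200\}^p$ with $c_1=1$ satisfies $V^ic=V^0c$ for all $i$, then $\hat z_1\ge1/2$.*

*Proof.* The first claim follows from $f(\hat x,\hat z)\le2f(0,0)=2R^2$ and the triangle inequality. For the second,

$$R^2(\hat z_1-1)^2\le2f(V^0c/Q,\,c)\le4m(200p)^2\le R^2/4.\qquad\square$$

### 3.2 States and Guards

Suppose a correct protocol uses at most $10^{-8}\nu p\ell$ bits. On inputs from $\mathcal M$, the servers' replies are given by finite tables. All complexities below are conditioned on these tables and on the parameters. Choose $U\in\mathcal M$ with $K(U)\ge p\ell$. Since any $p-1$ columns can be written with $(p-1)\ell$ bits,

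$$K(U_j\mid U_{>j})\ge\ell-O(\xi)\quad\text{for all }j.\tag{3.1}$$

Server $0$ holds $U$ at all times. A *state* of the adversary consists of:

- an index $j\in[p]$;
- a vector $c\in\{0,\dots,200\}^p$ supported on $[j]$, with $c_1=1$;
- for each $i\in[\nu]$, a current input $V^i$ and a *record* $\pi_i$.

The record is a binary string to which we only append. It lists the bits exchanged on channel $i$, using three bits for each. It also lists some equations of the form $V^Ty=g$, which the adversary has decided to keep true. All records will have length $O(sp\ell)$.

Let $\mathcal C_i$ be the set of $V\in\mathcal M$ that are consistent with the channel history in $\pi_i$, satisfy its equations, and have

$$V_{>j}=U_{>j},\qquad Vc=Uc.$$

The adversary maintains $V^i\in\mathcal C_i$. It uses three moves, each of which preserves this invariant:

1. run the protocol further on the current inputs;
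2. increase $j$ by one and choose the new coordinate $c_j$;
3. replace $V^i$ by a member of $\mathcal C_i$, and append to $\pi_i$ an equation that this member satisfies.

We use two kinds of advice repeatedly. First, a scalar or a vector in $\mathbb R^p$ with entries of magnitude at most $Q$ can be specified to accuracy $Q^{-2}$ with $O(\xi)$ bits. Rounding a vector $z$ or a scalar $\alpha$ in this way changes each entry of $Uz$ or $\alpha Uc$ by at most $1$. Second, a vector in $\mathbb Z^m$ whose entries are known up to $\pm a$ can be specified with $\lceil m\log(2a+1)\rceil$ more bits.

Let $\Gamma$ be the set of $z\in Q^{-2}\mathbb Z^p$ with $\|z\|_\infty\le200$. Note that $\log|\Gamma|=O(\xi)$.

**Definition 3.3** (Guard)**.** *A vector $v\in\mathbb R^p$ with $\|v\|_2\le Q^{0.01}$ is a $\gamma$-guard for server $i$ if, for every $z\in\Gamma$,*

$$K\big(Uc\ \big|\ \pi_i,\ U_{>j},\ \lfloor U(z-\langle v,z\rangle c)\rfloor\big)\ge\gamma\ell .$$

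Informally, $Uc$ is unknown on channel $i$, and $\langle v,z\rangle$ is the multiple of this unknown vector that is contained in $Uz$.

**Lemma 3.4.** *Let $v$ be a $0.96$-guard for server $i$. Then $v$ is a $0.9$-guard for $i$ in every later state in which $\pi_i$ has grown by at most $0.04\ell$ bits.*

*Proof.* Let the later state have $j',c',\pi_i'$. Fix $z$ and put $\alpha=\langle v,z\rangle$. As advice, give the new bits of the record, $j'$, $c'$ and a rounding of $\alpha$. The vector $U(c'-c)$ is then computable from $U_{>j}$. So with $O(m)$ further bits we can compute the condition in Definition 3.3 for the later state from the earlier one. We can also compute $Uc$ from $Uc'$. The complexity thus drops by at most $0.04\ell+O(\xi)$. □

Define the norm

$$\|z\|_*=\max\Big\{\|z\|_\infty,\ \max_i\|(V^i-U)z\|_\infty\Big\},$$

which depends on the current inputs. We say that $v$ and $v'$ are *linked* if

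$$|\langle v-v',z\rangle|\le2Q^{-1/2}\|z\|_*\quad\text{for all }z\in\mathbb R^p\tag{3.2}$$

holds in the current state and in all later states.

**Lemma 3.5.** *If $v$ and $v'$ are both $0.9$-guards for server $i$, the adversary can link them with one move of the third kind, appending $O(\xi)$ bits to $\pi_i$.*

*Proof.* We claim that some $V\in\mathcal C_i$ satisfies

$$|\langle v-v',z\rangle|\le Q^{-1/2}\max\{\|z\|_\infty,\|(V-U)z\|_\infty\}\quad\text{for all }z.\tag{3.3}$$

Suppose not. After scaling and rounding, every $V\in\mathcal C_i$ has a $z\in\Gamma$ with

$$\|(V-U)z\|_\infty\le2,\qquad|\langle v-v',z\rangle|\ge Q^{-1/2}/2.$$

The set $\mathcal C_i$ is non-empty, so we may fix a $z$ that serves at least $|\mathcal C_i|/|\Gamma|$ of its members.

Call $w\in\mathbb Z^m$ *popular* if at least $|\mathcal C_i|/|\Gamma|$ members $V$ satisfy $\|\lfloor Vz\rfloor-w\|_\infty\le2$. There are at most $5^m|\Gamma|$ popular vectors, and $\lfloor Uz\rfloor$ is one of them. Write $E=(\pi_i,U_{>j})$. The popular vectors can be listed given $E$, $Uc$ and $O(\xi)$ bits specifying $i,j,c,z$. Hence

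$$K(\lfloor Uz\rfloor\mid E,Uc)=O(\xi).$$

Put $\alpha=\langle v,z\rangle$ and $Y=\lfloor U(z-\alpha c)\rfloor$. Writing $Uc$ explicitly takes $\ell+O(\xi)$ bits, so $K(Uc,Y\mid E)\le\ell+O(\xi)$. Since $v$ is a guard, $K(Uc\mid E,Y)\ge0.9\ell$. The chain rule gives

$$K(Y\mid E)\le0.1\ell+O(\xi).$$

The same bound holds for $Y'=\lfloor U(z-\alpha'c)\rfloor$, where $\alpha'=\langle v',z\rangle$.

Now $Y'-Y$ equals $(\alpha-\alpha')Uc$ up to $\pm1$ in each entry, and $|\alpha-\alpha'|\ge Q^{-1/2}/2$. Given roundings of $\alpha$ and $\alpha'$, the vectors $Y$ and $Y'$ therefore determine $Uc$ up to $\pm O(Q^{1/2})$. It follows that

$$K(Uc\mid E)\le0.2\ell+0.5\ell+O(\xi).$$

This contradicts Definition 3.3 with $z=0$, which proves the claim.

By duality, (3.3) says that $Q^{1/2}(v-v')$ lies in the convex hull of the vectors $\pm e_1,\dots,\pm e_p$ and of the rows of $V-U$ and their negatives. By Carathéodory's theorem,

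$$v-v'=(V-U)^Ty+\rho,\qquad\|y\|_1+\|\rho\|_1\le Q^{-1/2},$$

where $y$ has at most $p+1$ non-zero entries. Round $y$ toward zero to multiples of $Q^{-2}$, and absorb the change in $\rho$. This increases $\|\rho\|_1$ by at most $p(p+1)/Q\le Q^{-1/2}$.

Replace $V^i$ by $V$, and append the equation that fixes $V^Ty$ at its present value. Since $y$ is sparse, this takes $O(pL)$ bits. Every later input of server $i$ satisfies the same decomposition of $v-v'$, which gives (3.2). □

### 3.3 Finding New Guards

Communication weakens guards, so the adversary needs a supply of new ones. Let $\pi$ be a string of length $O(sp\ell)$ and let $0\le j\le p$. Let $W$ be a finite list of vectors from $\Gamma$, viewed as the columns of a matrix. Write $\bar W$ for its first $j$ rows, and $\bar z$ for the first $j$ coordinates of a vector $z$. Define

$$M_j(W)=I_j+Q^2\bar W\bar W^T,$$

$$\Psi_j(\pi,W)=K\big(\pi,W,\lfloor UW\rfloor\ \big|\ U_{>j}\big)+m|W|-0.99\cdot\frac m2\log\det M_j(W),$$

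and let $\Psi_j(\pi)=\min_W\Psi_j(\pi,W)$. A minimizer collects the directions $z$ for which $Uz$ is unusually cheap to describe.

We have $\log\det M_j(W)\le p\log(1+200^2pQ^2|W|)$. Comparing with the empty list shows that the minimum is attained, with $|W|\le(smL)^{O(1)}$, and that

$$\Psi_0(\pi)\ge0,\qquad\Psi_j(\pi)\le|\pi|+O(\xi).\tag{3.4}$$

Also, if $\pi$ is computable from $\pi'$ with $O(\xi)$ bits of advice, then

$$\Psi_j(\pi')\ge\Psi_j(\pi)-O(\xi).\tag{3.5}$$

For each $\pi$ and $j\ge1$, fix a minimizer $W$ and put

$$M=M_j(W),\qquad T=(\pi,W,\lfloor UW\rfloor),\qquad F=(T,U_{>j}),\qquad\sigma(z)=(\bar z^TM^{-1}\bar z)^{1/2}.$$

We call $\sigma$ the *seminorm of* $(\pi,j)$. It satisfies $\sigma(z)\le\|z\|_2$.

**Lemma 3.6.** *If $\|z\|_\infty\le Q$, then $K(\lfloor Uz\rfloor\mid F)\le\frac m2\log(1+Q^2\sigma(z)^2)+O(\xi)$.*

*Proof.* Rounding $z$ to accuracy $Q^{-2}$ changes $Q\sigma(z)$ by at most $1$, so we may assume that $z$ is given as advice. Let $a=M^{-1}\bar z$ and $b=Q^2\bar W^Ta$. Then

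$$\bar z=a+\bar Wb,\qquad\sigma(z)^2=\|a\|_2^2+\|b\|_2^2/Q^2.$$

Let $U_{\le j}$ be the first $j$ columns of $U$. From $F$ we know $U_{>j}$ exactly, and we know $U_{\le j}\bar W$ up to $\pm1$ in each entry. We can therefore compute each entry of $Uz$ up to

$$Q\|a\|_1+\|b\|_1\le(\sqrt p+\sqrt{|W|})\,Q\sigma(z).$$

The remaining uncertainty is removed by advice. □

The next lemma shows that the potential rises whenever column $j$ is already partly determined.

**Lemma 3.7.** $\Psi_j(\pi)\ge\Psi_{j-1}(\pi)+0.01\,m\log(1/\sigma(e_j))-O(\xi)$.

*Proof.* We have $\sigma(e_j)^2\ge1/M_{jj}\ge1/(1+200^2Q^2|W|)$. So Lemma 3.6 gives

$$K(U_j\mid F)\le\ell-m\log(1/\sigma(e_j))+O(\xi).$$

Expand $K(T,U_j\mid U_{>j})$ by the chain rule in both orders, and use (3.1). This yields

$$K(T\mid U_{>j})\ge K(T\mid U_{>j-1})+m\log(1/\sigma(e_j))-O(\xi).$$

By Cramer's rule, $\det M_j(W)=\det M_{j-1}(W)/\sigma(e_j)^2$. Consequently

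$$\Psi_j(\pi,W)\ge\Psi_{j-1}(\pi,W)+0.01\,m\log(1/\sigma(e_j))-O(\xi),$$

and $\Psi_{j-1}(\pi,W)\ge\Psi_{j-1}(\pi)$. □

**Lemma 3.8.** *Let $\pi$ consist of the current records of servers $i$ and $i'$, and let $\sigma$ be the seminorm of $(\pi,j)$. If $\sigma(c)\ge Q^{-0.01}$, then $i$ and $i'$ have a common $0.96$-guard.*

*Proof.* Let $v$ be $M^{-1}\bar c/\sigma(c)^2$, padded with zeros. Then $\|v\|_2\le1/\sigma(c)\le Q^{0.01}$.

Fix $z\in\Gamma$ and let $z'=z-\langle v,z\rangle c$. In the bilinear form associated with $\sigma$, the vector $z'$ is orthogonal to $c$. In particular $\sigma(z')\le\sigma(z)\le200\sqrt p$, so

$$h:=\frac m2\log(1+Q^2\sigma(z')^2)\le\ell+O(\xi).$$

Let $G$ be the $2\times2$ Gram matrix of $c$ and $z$ in this form. Appending $c$ and $z$ to $W$ multiplies $\det M$ by

$$\det(I+Q^2G)\ge Q^2\sigma(c)^2\big(1+Q^2\sigma(z')^2\big).$$

It increases the first two terms of $\Psi_j(\pi,W)$ by at most $K(Uc,\lfloor Uz\rfloor\mid F)+O(\xi)$. Since $W$ is a minimizer,

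$$K(Uc,\lfloor Uz\rfloor\mid F)\ge0.99\,(0.99\ell+h)-O(\xi).$$

Given $Uc$, we can recover $\lfloor Uz\rfloor$ from $\lfloor Uz'\rfloor$ with $O(\xi)$ bits of advice. The same inequality therefore holds with $z'$ in place of $z$. By the chain rule and Lemma 3.6,

$$K(Uc\mid F,\lfloor Uz'\rfloor)\ge0.99\,(0.99\ell+h)-h-O(\xi)\ge0.97\ell-O(\xi).$$

Finally, $F$ contains $U_{>j}$ and both records, so $v$ is a $0.96$-guard for both servers. □

### 3.4 The Adversary

*Proof of Theorem 3.1.* The adversary works in phases $j=1,\dots,p$, each of which is *active* or *skipped*. An active phase ends by running the protocol for $\lfloor\nu\ell/1000\rfloor$ bits, or until it stops. Just before that run, the following will hold:

> $(\star)$ At least $0.8\nu$ servers have been assigned a vector. Each assigned vector was a $0.96$-guard for its server before the links of this phase were made, and it is joined to $e_1$ by a chain of links.

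Call a server *quiet* if it exchanges at most $\ell/100$ bits during the run. At least $0.7\nu$ of the servers in $(\star)$ are quiet. Each server will make at most two links per phase. By Lemma 3.4, the vectors assigned to quiet servers remain $0.9$-guards until the run of the next active phase begins, or until the end if there is no such phase.

**The first phase.** Set $V^i=U$ for all $i$ and $c=e_1$, with empty records. For $z\in\Gamma$, the vector $U(z-z_1e_1)$ is computable from $U_{>1}$ and $z$. By (3.1), $e_1$ is a $0.96$-guard for every server, so $(\star)$ holds. This phase is active.

**Later phases.** Let $j\ge2$. For a pair $P=(i,i')\in[\nu]^2$, let $\pi_P^j$ consist of its two records at the start of the phase, in order of server index. Let $\sigma_P$ be the seminorm of $(\pi_P^j,j)$. Call $P$ *exposed* if $\sigma_P(e_j)<2Q^{-0.01}$. If more than $\nu^2/200$ pairs are exposed, set $c_j=0$ and skip the phase.

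Otherwise the phase is active. For an unexposed pair, the triangle inequality shows that at most one integer value of $c_j$ gives $\sigma_P(c)<Q^{-0.01}$. By averaging, some $c_j\in[200]$ makes $\sigma_P(c)\ge Q^{-0.01}$ for at least $0.99\nu^2$ pairs. Choose this value and call those pairs *safe*. By Lemma 3.8, each safe pair has a common $0.96$-guard.

At least $0.9\nu$ servers have at least $0.9\nu$ safe partners each, where a server may be its own partner. Each of these servers has at least $0.8\nu$ safe partners within this set. Take a maximal path of distinct servers in the set whose consecutive pairs are safe. It contains all such partners of its last vertex, so it has at least $0.8\nu$ vertices. If it has just one vertex, then $\nu=1$, and we use the safe pair $(1,1)$ as its only edge.

Assign to each server on the path the guard of an incident edge. At each inner vertex, use Lemma 3.5 to link the guards of its two edges. Some server on the path was also assigned a vector in the previous active phase and was quiet. At that server, link the old vector to the new one. This establishes $(\star)$ using at most $\nu$ links.

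**Half of the phases are active.** Let $N_P$ be the number of phases in which $P$ is exposed. Records only grow, so (3.5) applies to $\pi_P^{j-1}$ and $\pi_P^j$. Sum Lemma 3.7 over $j$, and use (3.4) and $\sigma_P(e_j)\le1$. We obtain

$$10^{-4}\ell\,N_P\le|\pi_P^p|+O(p\xi).$$

The bits exchanged always form a prefix of a real execution, so there are at most $10^{-8}\nu p\ell$ of them. The average of $|\pi_P^p|$ over pairs is therefore at most $6\cdot10^{-8}p\ell+O(p\xi)$. For large $C_0$, the average of $N_P$ is at most $p/400$. Hence at most $p/2$ phases are skipped.

The active phases allow the protocol at least $(p/2)\lfloor\nu\ell/1000\rfloor$ bits, which is more than it uses. So by the end of phase $p$ it has stopped with some output $(\hat x,\hat z)$.

**The output is wrong.** Consider the final state. Let $i$ be a quiet server that was assigned a vector $v$ in the last active phase. Then $v$ is a $0.9$-guard for $i$, and it is joined to $e_1$ by at most $\nu p$ links.

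Let $z\in\Gamma$ be a rounding of $\hat z/(2R)$. Lemma 3.2, applied to the final inputs, gives $\|z\|_*\le2$ and $z_1\ge1/(4R)-Q^{-2}$. Summing (3.2) along the chain,

$$\alpha:=\langle v,z\rangle\ge z_1-4\nu pQ^{-1/2}\ge\frac1{8R}.$$

The protocol gives the same output if $V^i$ is replaced by any $V\in\mathcal M$ consistent with channel $i$. By the first part of Lemma 3.2, every such $V$ has $\|(V-U)z\|_\infty\le2$. Given $\pi_i$, $i$ and $z$, we can take the first such $V$ and so compute $Uz$ up to $\pm2$. Together with $\lfloor U(z-\alpha c)\rfloor$ and a rounding of $\alpha$, this determines $Uc$ up to $\pm O(R)$. Thus

$$K\big(Uc\ \big|\ \pi_i,\ U_{>p},\ \lfloor U(z-\alpha c)\rfloor\big)=O(\xi),$$

which contradicts the fact that $v$ is a guard. Every protocol therefore uses more than $10^{-8}\nu p\ell=\Omega(stkL)$ bits. □

*Proof of Corollary 1.4.* For the upper bound, each server sends its coefficients to accuracy $\eta/(4sd^2)$.

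For the lower bound, use the instances above with $t=k=d$ and $L=\lfloor\frac13\log\frac1{2\eta}\rfloor$, and give the regularizer to server $0$. Every instance has $\mathrm{OPT}\ge1/2$ and a minimizer of norm at most $R$. Rescale the variables by $R$, divide the objective by $Q^3$, and drop its constant term. The local functions now have the required form. An additive error of $\eta\le Q^{-3}/2$ gives a $2$-approximate solution, so $\Omega(sd^2L)$ bits are needed. □

## 4 Lower Bounds in Terms of the Accuracy

The dependence on $\epsilon$ can be obtained from a single large set of inputs that share a transcript.

**Theorem 4.1.** $D=\Omega\big(s\min\{tk/\epsilon,\ dd'\}\big)$.

*Proof.* Let $\tau=t-1$ and $N_0=\min\{c_0\tau k/\epsilon,\ dd'\}$, where $c_0>0$ is a small constant. If $N_0\le8\tau k$, the claim follows from Theorem 3.1.

Otherwise let $q=\min\{d',\lfloor N_0/k\rfloor\}$. Let $r$ be the largest multiple of $\tau$ that is at most $\min\{d,N_0/q\}$, and put $N=rq$. Then $r\ge k/2$, and

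$$N_0/4\le N\le N_0,\qquad\tau+q\le3N/k.$$

Let $h=\lfloor s/2\rfloor$. Each of the first $2h$ servers has a matrix $Z\in\{\pm1\}^{r\times q}$, whose rows are split into blocks $Z^{(b)}$ of $\tau$ rows. For each block $b$ and each $j\in[q]$, the server has one data row. Its features are the $j$-th column of $Z$ restricted to block $b$, and its label is $e_j$. Thus $A_i^TB_i=Z$ and $\|A_i\|_F^2=N$.

Set $\lambda=\lceil2hN/k\rceil$, so that $\mathtt{sd}_\lambda(A)\le k$. Let $Y$ be the sum of the servers' sign matrices. The objective is

$$f(X)=\beta-2\langle X,Y\rangle+\|AX\|_F^2+\lambda\|X\|_F^2,\qquad\beta=2hN/\tau,$$

and $\epsilon\beta\le2c_0hk$.

Suppose a protocol uses at most $hN/20$ bits. Among the inputs $(Z_1,-Z_1,\dots,Z_h,-Z_h)$, at least $2^{0.95hN}$ share a transcript, with some output $\hat X$. The corresponding tuples $(Z_1,\dots,Z_h)$ form a product $\mathcal R_1\times\dots\times\mathcal R_h$. At least half of the $\mathcal R_a$ have size at least $2^{0.9N}$. By the Sauer–Shelah lemma, each of these realizes all sign patterns on some set of at least $N/4$ entries.

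On these inputs $Y=0$ and $\mathrm{OPT}=\beta$, so $\lambda\|\hat X\|_F^2\le\epsilon\beta$. Every input has $\|Y\|_F\le2h\sqrt N$. Hence, on every input,

$$f(\hat X)\ge\beta-2\|\hat X\|_F\|Y\|_F\ge\beta-4\sqrt{c_0}\,hk.\tag{4.1}$$

Now let $G\in\{\pm1\}^{r\times q}$ be uniformly random. Let $Z_a$ maximize and $Z_a'$ minimize $\langle G,\cdot\rangle$ over $\mathcal R_a$. The input $(Z_1,-Z_1',\dots,Z_h,-Z_h')$ has the same transcript as before.

In each large $\mathcal R_a$ we can match $G$, or $-G$, on at least $N/4$ fixed entries, by a choice that ignores the other entries of $G$. Therefore $\mathbb E\langle G,Y\rangle\ge hN/4$. A random $\tau\times q$ sign matrix has expected squared spectral norm $O(\tau+q)$ (Vershynin, 2018, Theorem 4.4.5). So

$$\mathbb E\|AG\|_F^2\le2h\tau q\sum_b\mathbb E\|G^{(b)}\|_2^2=O\big(hN(\tau+q)\big)=O(\lambda N).$$

For an absolute constant $C_1$ and every $\mu>0$, it follows that

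$$\mathbb Ef(\mu G)\le\beta-\mu hN/2+C_1\mu^2\lambda N.$$

Taking $\mu=h/(4C_1\lambda)$ shows that some input with this transcript has $\mathrm{OPT}\le\beta-hk/(64C_1)$. On that input, (4.1) gives

$$f(\hat X)-\mathrm{OPT}\ge hk\Big(\frac1{64C_1}-4\sqrt{c_0}\Big)>2c_0hk\ge\epsilon\,\mathrm{OPT}$$

when $c_0$ is small. So the protocol is incorrect, and $D>hN/20=\Omega(sN_0)$. □

## References

Yossi Arjevani and Ohad Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6):1704–1721, 2012.

Michael B. Cohen, Jelani Nelson, and David P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

Yuval Dagan, Gil Kur, and Ohad Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

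Mehrdad Ghadiri, Yin Tat Lee, Swati Padmanabhan, William Swartworth, David P. Woodruff, and Guanghao Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

Mika Göös, Toniann Pitassi, and Thomas Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

Praneeth Kacham and David P. Woodruff. Optimal deterministic coresets for ridge regression. In *AISTATS*, 2020.

Janne H. Korhonen and Dan Alistarh. Towards tight communication lower bounds for distributed optimisation. In *NeurIPS*, 2021.

Ming Li and Paul Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, third edition, 2008.

Kurt Mehlhorn and Erik M. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. In *STOC*, 1982.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

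John N. Tsitsiklis and Zhi-Quan Luo. Communication complexity of convex optimization. *J. Complexity*, 3(3):231–243, 1987.

Santosh S. Vempala, Ruosong Wang, and David P. Woodruff. The communication complexity of optimization. In *SODA*, 2020.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Blake Woodworth and Nathan Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.
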